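\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\def\N{{\mathbb{N}}}
\def\Z{{\mathbb{Z}}}
\def\R{{\mathbb{R}}}
\def\U{{\mathcal{U}}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title[From multipliers to the rank theorem]{From Lagrange multipliers to the rank theorem on spaces of bounded sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blot derives Lagrange multipliers from the two hypotheses of the rank theorem in Banach spaces, splitting and constant rank. We prove a converse, false in finite dimension, for autonomous $C^1$ constraints of finite range on bounded Hilbert-valued sequences indexed by $\Z$: on a ball with recurrent center, the multiplier rule holds at every point if and only if both hypotheses hold at every point. An infinite finitely generated group can replace $\Z$ in this statement exactly when its growth is subexponential. On $\N$, with finite-dimensional values, the converse holds locally up to a finite-dimensional defect, even for time-dependent constraints.
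\end{abstract}
\maketitle
\noindent Classification MSC 2020: 49K27, 58C15, 47B37, 20F69.

\section{Introduction}
Let $f$ be a $C^1$ mapping between Banach spaces, and consider the problem
\[
(M_x)
\left\{
\begin{array}{rl}
{\rm Maximize} & J(z)\\
{\rm subject\; to}& f(z) = f(x).
\end{array}
\right.
\]
We say that the {\it multiplier rule holds at $x$} when, for every criterion $J$ which is Fr\'echet differentiable at $x$ and for which $x$ is a local solution of $(M_x)$, there is a continuous linear form $\lambda$ with $DJ(x)=\lambda\circ Df(x)$. Blot \cite{Bl2} proves this rule under the hypotheses of his rank theorem \cite{Bl1}: the kernel and the image of $Df(x)$ are complemented, and a constant rank condition holds. He applies it to holonomic constraints $g_t(x_t)=0$ on bounded sequences. Related sufficient conditions are given in \cite{Ja,BLR1,BLR2}.

We ask whether these hypotheses are {\it necessary} for the rule to hold at all the points of an open set. In finite dimension they are not: $f(u,v)=(v,uv)$ satisfies the rule everywhere, and its rank is not constant. We show that the answer changes on spaces of bounded sequences, for holonomic constraints and also for coupled ones such as $g(x_t,x_{t+1})=y_t$. The closest converses that we know are of another kind. Gould and Tolle \cite{GT} characterize the rule at one point by means of tangent cones, Kurcyusz \cite{Ku} relates its failure to nonclosed images, and Ma (see \cite{Ma}, Section 6) shows that, when splitting is assumed, the constant rank condition is necessary for a $C^1$ linearization.

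Firstly, after recalling Blot's theorems (Section 3), we study band operators on bounded Hilbert-valued families indexed by a connected graph of bounded degree (Section 4). A closed image implies splitting for all these operators if and only if the graph has subexponential growth (Theorem \ref{split}).

Secondly we prove the converse (Section 5). For an autonomous constraint of finite range with Hilbert values, over an infinite finitely generated group of subexponential growth, the multiplier rule on a ball with recurrent center implies both hypotheses at every point, and therefore a $C^1$ linearization (Theorem \ref{main}). This fails over every group of exponential growth (Theorem \ref{sharp}). For time-dependent constraints with finite-dimensional values, the failure of constant rank is confined to finitely many dimensions (Theorem \ref{defect}).

Thirdly, for an analytic constraint $g(x_t,x_{t+1})$ on $\Z$ with $x_t\in\R^n$, we reduce the validity of the rule near a steady state to a comparison between ranks of two finite matrices (Section 6).

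Lastly we obtain geometrically decaying multipliers for a discounted problem with coupled constraints at which the rule holds (Section 7).

\section{Notation}
All Banach spaces are real, and $L'$ is the Banach adjoint of a bounded operator $L$. We denote by $c(L)\in[0,+\infty]$ the infimum of the numbers $c$ such that every $y\in\im L$ has a preimage of norm at most $c\|y\|$. It is finite if and only if $\im L$ is closed, and $c(L')=c(L)$ (\cite{Ka}, Theorems IV.5.2 and IV.5.13).

The index set $\Gamma$ is an infinite connected graph of bounded degree, with distance $d$ and closed balls $B(t,n)$. The function $V(n):=\sup_t\#B(t,n)$ is submultiplicative, so $b:=\lim V(n)^{1/n}$ exists and $V(n)\ge b^n$. The growth is {\it subexponential} when $b=1$, as for $\N$, $\N_*:=\N\setminus\{0\}$ and $\Z^d$, and {\it exponential} otherwise. A finitely generated group, with unit $e$, carries a left-invariant word distance.

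Let $(X_t)_{t\in\Gamma}$ and $(Y_t)_{t\in\Gamma}$ be Banach spaces, called the {\it fibers}, with norms $|\cdot|$. We write $\ell^p(X)$ and $c_0(X)$ for the corresponding sums, and $\ell^1(X^*)=c_0(X)^*$.

A {\it band operator of width $r\ge1$} is a matrix $T=(T_{ts})$ of uniformly bounded operators $T_{ts}:X_s\to Y_t$ with $T_{ts}=0$ for $d(t,s)>r$. Unless otherwise stated it acts from $\ell^\infty(X)$ into $\ell^\infty(Y)$. Its restriction to $c_0$ is $T_0$, and $T^{\top}:=T_0':\ell^1(Y^*)\to\ell^1(X^*)$. The letter $M$ stands for a positive number with $M\ge V(r)\sup\|T_{ts}\|$; it bounds the norm of $T$ on every $\ell^p$. For Hilbert fibers, $T^*$ is the matrix $(T_{st}^*)$.

We fix a smooth function $\eta:\R\to[0,1]$, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,+\infty)$, with $|\eta'|\le3$.

\section{The rank theorem and the multiplier rule}
This section collects the known results that we use. For a $C^1$ mapping $f$ between Banach spaces we consider two conditions at a point $x$.
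\begin{itemize}
\item[(S)] $\Ker Df(x)$ is complemented, and $\im Df(x)$ is closed and has a closed complement $F_2$.
\item[$(*)$] $\im Df(z)\cap F_2=\{0\}$ for all $z$ near $x$.
\end{itemize}

\begin{theorem}[\cite{Bl1}; \cite{Bl2}, Theorems 3.1 and 4.1]\label{blot}
Under {\rm(S)} and $(*)$, there are local $C^1$ diffeomorphisms $\psi$ and $\phi$, onto neighborhoods of $x$ and $f(x)$, such that $\phi^{-1}\circ f\circ\psi=Df(x)$. Moreover the multiplier rule holds at $x$.
\end{theorem}

\begin{remark}\label{affine}
The rule also holds at $x$ when $\im Df(x)$ is closed and the level set of $x$ coincides near $x$ with $x+\Ker Df(x)$. Indeed $DJ(x)$ then belongs to $(\Ker Df(x))^\perp=\im Df(x)'$. This covers $f(u,v)=(v,uv)$.
\end{remark}

\begin{lemma}[Krein, Krasnoselskii and Milman; \cite{Ka}, Lemma IV.2.3]\label{kkm}
If $W$ and $Z$ are subspaces of a Banach space, with $Z$ finite-dimensional and $\dim W>\dim Z$, then some unit vector of $W$ is at distance $1$ from $Z$.
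\end{lemma}

We also use the iteration from the proof of the open mapping theorem:
\begin{equation}\label{iter}
\Big(\forall y\in\im L,\quad y\in\overline{\{Lv:\|v\|\le c\|y\|\}}\Big)\ \Longrightarrow\ c(L)\le c .
\end{equation}
It applies because the successive remainders stay in $\im L$.

\section{On band operators in spaces of bounded sequences}
We begin with a formula which shows that a large value of $c(T)$ is always visible on a finite part of the matrix. The graph and the fibers are arbitrary.

\begin{lemma}\label{witness}
Let $T$ be a band operator. Then $c(T)=c(T^\top)$, and this number is the infimum $\kappa\in[0,+\infty]$ of the constants $c\ge 0$ such that
\begin{equation}\label{bil}
|\langle\lambda,Tv\rangle|\le c\,\|T^\top\lambda\|_1\,\|Tv\|_\infty
\end{equation}
for all finitely supported $v$ and $\lambda$.
\end{lemma}
\begin{proof}
We have $\langle\lambda,Tv\rangle=\langle T^\top\lambda,u\rangle$ for every bounded $u$ with $Tu=Tv$. Hence $\kappa\le c(T)$.

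If $\kappa<+\infty$, then (\ref{bil}) with $c=\kappa$ extends by density to $v\in c_0(X)$ and $\lambda\in\ell^1(Y^*)$. The Hahn--Banach theorem and (\ref{iter}) give $c(T_0)\le\kappa$. Thus $c(T^\top)\le\kappa$.

It remains to prove $c(T)\le c$ when $c:=c(T^\top)$ is finite. Let $y=Tv$, with $v$ bounded and $\|y\|_\infty=1$. Since $\langle\lambda,y\rangle=\langle T^\top\lambda,v\rangle$ depends only on $T^\top\lambda$, we have, for $\lambda\in\ell^1(Y^*)$,
\[
|\langle\lambda,y\rangle|\le c\|T^\top\lambda\|_1=\sup\{\langle\lambda,Tu\rangle:\|u\|_\infty\le c\}.
\]
The finitely supported $\lambda$ form the dual of the Fr\'echet space $\prod_tY_t$. By the Hahn--Banach theorem there are $u^j$ with $\|u^j\|_\infty\le c$ and $(Tu^j)_t\to y_t$ for each $t$.

Fix $o\in\Gamma$ and $N\ge1$. The functions $\chi_k(t):=\max\{0,1-|d(t,o)/N-k|\}$, $k\in\N$, have finite supports and sum $1$, and $\sum_k|\chi_k(s)-\chi_k(t)|\le4d(s,t)/N$. Choose $j_k$ with $|(Tu^{j_k})_t-y_t|\le1/N$ on the support of $\chi_k$, and set $u:=\sum_k\chi_ku^{j_k}$. Then $\|u\|_\infty\le c$ and
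\[
(Tu-y)_t=\sum_k\chi_k(t)(Tu^{j_k}-y)_t+\sum_sT_{ts}\sum_k(\chi_k(s)-\chi_k(t))u^{j_k}_s .
\]
So $\|Tu-y\|_\infty\le(1+4Mrc)/N$, and we conclude by (\ref{iter}).
\end{proof}

We now turn to splitting. For localized matrices which are bounded below, indexed by $\Z^d$ or by a doubling space, it is known that one can pass from $\ell^\infty$ to $\ell^2$ and obtain a left inverse \cite{ABK,SS,Te}. We borrow the use of slowly varying cut-off functions from these works, and we iterate it in order to allow a kernel.

\begin{lemma}\label{local}
Let $T$ be a band operator with $c(T)<c<+\infty$, and set $\varepsilon:=\min\{\frac1{2r},\frac1{8Mrc}\}$. Let $h:\Gamma\to[0,+\infty)$ be $\varepsilon$-Lipschitz, and let $y\in\im T$ satisfy $|y_t|\le2^{-h(t)}$ for all $t$. Then $y=Tv$ for some $v$ with $|v_t|\le12c\,2^{-h(t)}$ for all $t$.
\end{lemma}
\begin{proof}
The function $\chi_n:=\min\{1,\max\{0,2n+5-2h\}\}$ is $2\varepsilon$-Lipschitz. It equals $1$ on $\{h\le n+2\}$ and $0$ on $\{h\ge n+\frac52\}$. Starting from $y^0:=y$, we construct $y^n\in\im T$ such that
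\[
\|y^n\|_\infty\le2^{-n},\qquad y^n=y\ \text{ on }\{h>n+2\}.
\]
Choose $v^n$ with $Tv^n=y^n$ and $\|v^n\|_\infty\le c2^{-n}$, and set
\[
y^{n+1}:=y^n-T(\chi_nv^n)=(1-\chi_n)y^n+\big(\chi_nTv^n-T(\chi_nv^n)\big).
\]
The first term on the right is supported in $\{h>n+2\}$, so its norm is at most $2^{-n-2}$. The norm of the second is at most $2\varepsilon rMc2^{-n}\le2^{-n-2}$. Since $\varepsilon r\le\frac12$, the vector $T(\chi_nv^n)$ vanishes on $\{h>n+3\}$. This completes the induction.

The sum $v:=\sum_n\chi_nv^n$ satisfies $Tv=y$ and $|v_t|\le c\sum_{n>h(t)-5/2}2^{-n}\le12c\,2^{-h(t)}$.
\end{proof}

\begin{proposition}\label{pinv}
Assume that $\Gamma$ has subexponential growth, that the fibers are Hilbert spaces, and that the band operator $T$ has a closed image in $\ell^\infty(Y)$. Then:
\begin{enumerate}
\item[(i)] $T$ has a closed image on $\ell^2$, and its Moore--Penrose inverse $S$ satisfies $\|S_{st}\|\le C\rho^{d(s,t)}$ for some $C>0$ and $\rho\in(0,1)$.
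\item[(ii)] On $\ell^\infty$ we have $TST=T$, the kernel of $T$ is complemented, and $\ell^\infty(Y)=\im T\oplus\Ker T^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
{\bf(i)} Take $c$ and $\varepsilon$ as in Lemma \ref{local}. By the growth assumption, $K:=\sup_s\sum_t4^{-\varepsilon d(s,t)}$ is finite. Let $u$ be finitely supported, with $y:=Tu$ normalized by $\|y\|_\infty=1$. Define $h$ by
\[
2^{-h(t)}:=\max_s2^{-\varepsilon d(s,t)}|y_s|.
\]
This function is nonnegative and $\varepsilon$-Lipschitz, and $\sum_t4^{-h(t)}\le K\|y\|_2^2$. Lemma \ref{local} provides $v$ with $Tv=y$ and $\|v\|_2\le12c\sqrt K\|y\|_2$. Therefore
\[
\dist_{\ell^2}(u,\ell^2(X)\cap\Ker T)\le12c\sqrt K\,\|Tu\|_2 .
\]
By homogeneity and density this holds for all $u\in\ell^2(X)$, so the image is closed.

The decay follows by polynomial approximation, as in \cite{DMS}. On the orthogonal complement of the kernel, $I-M^{-2}T^*T$ has norm less than $1$. Hence
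\[
S=M^{-2}\sum_{n\ge0}(I-M^{-2}T^*T)^nT^*,
\]
and the norms of the terms decay geometrically. The term of index $n$ has width $(2n+1)r$, which gives the estimate.

{\bf(ii)} By (i) and the growth assumption, the row sums and column sums of $(\|S_{st}\|)$ are bounded. Matrices with this property act on $\ell^2$ and on $\ell^\infty$, and they compose by matrix multiplication. So the identities $TST=T$, $TS=S^*T^*$ and $T^*TS=T^*$ pass to $\ell^\infty$. They show that $I-ST$ is a projection onto $\Ker T$, and that $TS$ is a projection onto $\im T$ with kernel $\Ker T^*$.
\end{proof}

The next lemma builds obstructions in every graph of exponential growth. Unlike the examples discussed in \cite{Te} (Section 1.4), it needs no embedded regular tree. We write $H$ for the separable infinite-dimensional Hilbert space.

\begin{lemma}\label{tree}
Assume that $\Gamma$ has exponential growth. There are $r$ and $C$ with the following property. For every finite $F\subset\Gamma$ and every $k\in\N$, there are a finite set $B\subset\Gamma\setminus F$ and a surjective matrix $L:\ell^\infty(B,H)\to\ell^\infty(B,H)$ of width $r$, with entries of norm at most $2$ and $c(L)\le C$, all of whose linear right inverses have norm at least $k$.
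\end{lemma}
\begin{proof}
Choose $r$ with $b^r\ge5$, and set
\[
D:=V(r),\qquad\alpha:=\frac{\log(4/3)}{\log D}\in(0,1),\qquad\theta:=(2/\sqrt3)^{\alpha/2}\in(1,2).
\]

{\it Step 1: a subdivided ternary tree.} For each $n$, some ball of radius $rn$ has at least $5^n$ points. We root it at its center. As the parent of any other point we take a point $r$ steps further along a geodesic to the center, or the center itself if it is nearer. This gives a tree of height at most $n$ in which each vertex has at most $D$ children. Deleting $F$ leaves at most $1+D\#F$ rooted trees. For all large $n$ one of them has at least $(n+1)4^n$ vertices, hence at least $4^n$ leaves. We work in this tree.

Call {\it $m$-tree at $v$} a subtree with root $v$ in which each vertex has $0$, $1$ or $3$ children, and each path from the root to a leaf meets exactly $m$ vertices with three children. Let $s(v)$ be the largest $m$ for which there is one; this is a variant of the Horton--Strahler number. Every child $w$ of $v$ satisfies $s(w)\le s(v)$, with equality for at most two children. By induction on the height $j$ of the tree of descendants of $v$, that tree has at most $3^jD^{s(v)}$ leaves, because
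\[
3^{j-1}\big(2D^{s(v)}+D\cdot D^{s(v)-1}\big)=3^jD^{s(v)}.
\]
At the root $o$ we get $4^n\le3^nD^{s(o)}$. So there is an $m$-tree $B$ at $o$ with $m\ge\alpha n$. From now on, children and leaves are those of $B$.

{\it Step 2: the operator.} For $v\in B$, let $m(v)$ be the number of vertices with three children on any path from $v$ to a leaf, $v$ included. Let $H_v$ be the Euclidean space $(\R^2)^{\otimes m(v)}$, which is $\R$ at the leaves. Let $e_1,e_2,e_3$ be unit linear forms on $\R^2$ with sum $0$. For a child $w$ of $v$ we define $P_w:H_v\to H_w$ by
\[
P_w:=\begin{cases}\theta I&\text{if $w$ is the only child,}\\
\frac{\theta}{\sqrt3}\,e_i\otimes I&\text{if $w$ is the $i$-th of three children.}\end{cases}
\]
In the second case, for $z\in H_v$, the vectors $z_i:=(e_i\otimes I)z$ satisfy $\sum z_i=0$ and $\sum|z_i|^2=\frac32|z|^2$. The first relation gives $|z_i|\le\frac12\sum_j|z_j|$, so $\frac32|z|^2\le\frac12(\sum_j|z_j|)^2$. Hence, in both cases,
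\begin{equation}\label{expand}
\sum_{w\text{ child of }v}|P_wz|\ge\theta|z| .
\end{equation}
Define $L_0:\bigoplus_{w\ne o}H_w\to\bigoplus_{v\text{ not a leaf}}H_v$, between spaces with the supremum norms, by
\[
(L_0u)_v:=\sum_{w\text{ child of }v}P_w^*u_w-u_v,\qquad\text{where } u_o:=0.
\]
We have $(L_0^*z)_w=P_wz_{{\rm parent}(w)}-z_w$, with $z_w:=0$ at the leaves. By (\ref{expand}), $\|L_0^*z\|_1\ge(\theta-1)\|z\|_1$. So $L_0$ is onto and $c(L_0)\le1/(\theta-1)$.

{\it Step 3: right inverses.} Let $R$ be a linear right inverse of $L_0$. For $z\in H_o$, apply $R$ to the family equal to $z$ at $o$ and to $0$ elsewhere, and call $u_w(z)$ the coordinates of the result. Substituting the equations into one another from the root to the leaves, we find
\[
z=\sum_{l\text{ leaf}}u_l(z)f_l .
\]
Here $f_l\in H_o$ is the image of $1\in H_l$ under the product of the $P_w^*$ along the path from $o$ to $l$, so $|f_l|\le\theta^n3^{-m/2}$. There are $3^m$ leaves, and each $u_l$ is a linear form of norm at most $\|R\|$. Taking traces gives
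\[
2^m=\sum_lu_l(f_l)\le3^{m/2}\theta^n\|R\|,\qquad\text{so}\qquad\|R\|\ge(2/\sqrt3)^{\alpha n}\theta^{-n}=\theta^n.
\]

We take $n$ so large that $\theta^n\ge k$. At every vertex of $B$ we add an orthogonal summand $H$ to the source and target fibers, and we set $L:=L_0\oplus I$. All fibers are now isometric to $H$, and $c(L)\le1+1/(\theta-1)$. A right inverse of $L$ compresses to one of $L_0$ without increase of the norm.
\end{proof}

\begin{theorem}\label{split}
For the graph $\Gamma$, the following assertions are equivalent.
\begin{enumerate}
\item[(i)] $\Gamma$ has subexponential growth.
\item[(ii)] Every band operator on $\ell^\infty$, with Hilbert fibers and closed image, has a complemented kernel and a complemented image.
\item[(iii)] Every surjective band operator on $\ell^\infty(\Gamma,H)$ has a complemented kernel.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition \ref{pinv} shows that (i) implies (ii), and (ii) contains (iii). If (i) fails, Lemma \ref{tree} provides pairs $(B_k,L_k)$, $k\ge1$, with disjoint sets $B_k$. Let $T$ act as $L_k$ on $B_k$ and as the identity at the other points. It is a surjective band operator. If its kernel were complemented, it would have a bounded linear right inverse. The compression of this inverse to $B_k$ would be a right inverse of $L_k$, so its norm would be at least $k$ for all $k$, which is impossible.
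\end{proof}

\section{From Lagrange multipliers to constant rank}
In this section $\U:=\{x\in\ell^\infty(X):\|x-\hat x\|_\infty<R\}$, where $0<R\le+\infty$.

\begin{definition}
A {\it constraint of finite range} is a mapping $G\in C^1(\U,\ell^\infty(Y))$ for which there is $r\ge1$ such that $G(x)_t$ depends only on the $x_s$ with $d(s,t)\le r$.

Suppose that $\Gamma$ is a group and that the fibers $X$, $Y$ do not depend on $t$. The constraint is {\it autonomous} when $G(x)_t=g((x_{ts})_{s\in B(e,r)})$ for one $C^1$ mapping $g$ on an open subset of $X^{B(e,r)}$. The point $\hat x$ is {\it recurrent} when, for every finite $F\subset\Gamma$ and every $\varepsilon>0$, infinitely many $a\in\Gamma$ satisfy $\max_{t\in F}|\hat x_{at}-\hat x_t|\le\varepsilon$.
\end{definition}

Constant sequences are recurrent, and so are almost periodic sequences on $\Z$. In particular the whole space is a ball with recurrent center.

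For a constraint of finite range, $DG(x)$ is a band operator whose row $t$ depends only on the restriction of $x$ to $B(t,r)$. Consequently:
\begin{itemize}
\item[(L)] For $T=DG(x)$ and finitely supported $v$, $\lambda$, the three quantities in (\ref{bil}) depend only on the $x_t$ with $t$ within distance $2r$ of the supports of $v$ and $\lambda$.
\end{itemize}

The first step is a form of the known link between multipliers and closed images; compare \cite{Ku}.

\begin{lemma}\label{closed}
If a constraint $G$ of finite range satisfies the multiplier rule at $x\in\U$, then $\im DG(x)$ is closed. When the $X_t$ are Hilbert spaces, it suffices to assume the rule for criteria of class $C^1$.
\end{lemma}
\begin{proof}
Suppose that $T:=DG(x)$ has a nonclosed image. By Lemma \ref{witness} there is $\varphi\in\overline{\im T^\top}\setminus\im T^\top$. Write $\varphi=\sum_n\varphi_n$, where $\varphi_n=T^\top\lambda_n\ne0$, each $\lambda_n$ is finitely supported, and $\sum_n\|\varphi_n\|_1<+\infty$.

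The function $f_n(z):=\langle\lambda_n,G(z)-G(x)\rangle$ depends only on the coordinates in a finite set $E_n$, and $Df_n(x)=\varphi_n$. Let $N_n(v):=(\sum_{t\in E_n}|v_t|^{q_n})^{1/q_n}$, where the even integer $q_n$ is so large that $N_n\le2\|\cdot\|_\infty$. Choose $\delta_n>0$ such that $\|Df_n\|\le2\|\varphi_n\|_1$ on the convex set $\{z\in\U:N_n(z-x)\le\delta_n\}$. On this set,
\[
|f_n(z)|\le2\|\varphi_n\|_1\min\{\delta_n,\|z-x\|_\infty\}.
\]
Put $J_n(z):=\eta(N_n(z-x)/\delta_n)f_n(z)$. Then $DJ_n(x)=\varphi_n$ and $|J_n(z)|\le2\|\varphi_n\|_1\|z-x\|_\infty$ on $\U$. By dominated convergence, $J:=\sum_nJ_n$ is Fr\'echet differentiable at $x$, with $DJ(x)=\varphi$. For Hilbert fibers each $J_n$ is $C^1$ with $\|DJ_n\|\le14\|\varphi_n\|_1$, so $J$ is $C^1$.

Since $J$ vanishes on the level set of $x$, the rule gives $\varphi=\Lambda\circ T$ with $\Lambda\in\ell^\infty(Y)^*$. Let $p\in\ell^1(Y^*)$ be the restriction of $\Lambda$ to $c_0(Y)$. Testing on finitely supported vectors gives $\varphi=T^\top p$, a contradiction.
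\end{proof}

The second step turns closedness at each point into a uniform bound. It uses neither a growth assumption nor a Hilbert structure. An automatic uniformity of a similar flavor, for inverses of limit operators, is proved in \cite{LS}.

\begin{proposition}\label{uniform}
Let $\Gamma$ be an infinite finitely generated group, $X$ and $Y$ Banach spaces, $G$ an autonomous constraint of finite range, and $\hat x$ recurrent. If $\im DG(x)$ is closed for all $x\in\U$, then:
\begin{enumerate}
\item[(i)] $\sup\{c(DG(x)):\|x-\hat x\|_\infty\le R'\}<+\infty$ for every $R'\in(0,R)$.
\item[(ii)] Condition $(*)$ holds at every $x\in\U$, for every closed complement $F_2$ of $\im DG(x)$.
\end{enumerate}
\end{proposition}
\begin{proof}
{\bf(i)} Suppose that the supremum is infinite. By Lemma \ref{witness} there are $x^n$ with $\|x^n-\hat x\|_\infty\le R'$, and finitely supported $v^n$, $\lambda^n$ which violate (\ref{bil}) for $T=DG(x^n)$ and $c=n$. Let $E_n$ be the finite set associated with them by (L). Fix $\varepsilon>0$ with $R'+\varepsilon<R$.

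Only finitely many $a\in\Gamma$ make $aE_n$ meet a given finite set. By recurrence we can thus choose $a_1,a_2,\dots$ successively so that the sets $a_nE_n$ are disjoint and $|\hat x_{a_nt}-\hat x_t|\le\varepsilon$ for $t\in E_n$. Define $x_{a_nt}:=x^n_t$ for $t\in E_n$, and $x_s:=\hat x_s$ at the other points. Then $\|x-\hat x\|_\infty\le R'+\varepsilon$, so $x\in\U$.

Since $G$ is autonomous, the translates of $v^n$ and $\lambda^n$ by $a_n$ violate (\ref{bil}) for $T=DG(x)$ and $c=n$. This holds for every $n$, so $\im DG(x)$ is not closed, a contradiction.

{\bf(ii)} Let $Q$ be the projection onto $F_2$ along $\im DG(x)$. By (i) there is $C$ with $c(DG(z))<C$ for $z$ near $x$. If $y\in\im DG(z)\cap F_2$, write $y=DG(z)v$ with $\|v\|_\infty\le C\|y\|_\infty$. Then $y=Q(DG(z)-DG(x))v$. Hence $y=0$ as soon as $C\|Q\|\,\|DG(z)-DG(x)\|<1$.
\end{proof}

We can now state the converse of Theorem \ref{blot}.

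\begin{theorem}\label{main}
We make three assumptions.
\begin{enumerate}
\item[(a)] $\Gamma$ is an infinite finitely generated group of subexponential growth.
\item[(b)] $X$ and $Y$ are Hilbert spaces, and $G$ is an autonomous constraint of finite range on $\U$.
\item[(c)] The center $\hat x$ of $\U$ is recurrent.
\end{enumerate}
Then the following assertions are equivalent.
\begin{enumerate}
\item[(i)] The multiplier rule holds at every point of $\U$.
\item[(ii)] The multiplier rule for $C^1$ criteria holds at every point of $\U$.
\item[(iii)] $\im DG(x)$ is closed for every $x\in\U$.
\item[(iv)] Conditions {\rm(S)} and $(*)$ hold at every point of $\U$.
\end{enumerate}
When they hold, $G$ is $C^1$ equivalent to $DG(x)$ near each $x\in\U$.
\end{theorem}
\begin{proof}
Assertion (i) contains (ii), and (ii) implies (iii) by Lemma \ref{closed}. Under (iii), Proposition \ref{pinv} gives (S) and Proposition \ref{uniform} gives $(*)$. Under (iv), Theorem \ref{blot} gives (i) and the last statement.
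\end{proof}

Assumption (a) is the exact condition on the group.

\begin{theorem}\label{sharp}
Let $\Gamma$ be a finitely generated group of exponential growth. There is a $C^\infty$ constraint satisfying {\rm(b)} and {\rm(c)}, with $X=Y=H\oplus H$, for which the multiplier rule holds at every point of $\U$ and {\rm(S)} holds at none.
\end{theorem}
\begin{proof}
Take $(B_k,L_k)$, $k\ge1$, from Lemma \ref{tree}, and orthonormal vectors $\omega_{k,j}\in H$, for $k\ge1$ and $j\in B_k$. To {\it place} a translate $aB_k$ means to set $\hat w_{aj}:=\omega_{k,j}$ for $j\in B_k$.

We define $\hat w$ on increasing finite sets $E_k$, starting from $E_1:=\{e\}$ and $\hat w_e:=0$. Given $\hat w$ on $E_k$, choose $a_k$ with $a_kE_k\cap E_k=\emptyset$, and set $\hat w_{a_kt}:=\hat w_t$ for $t\in E_k$. Then place a translate of $B_k$ disjoint from $E_k\cup a_kE_k$. Let $E_{k+1}$ be the union of these three sets and of $B(e,k)$, and set $\hat w:=0$ at its remaining points.

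The $a_k$ are distinct and the $E_k$ exhaust $\Gamma$, so $\hat w$ is recurrent. Its support is a disjoint union of placed translates, among which every $B_k$ occurs. Let $T$ act as the translate of $L_k$ on each placed translate of $B_k$, and as the identity elsewhere. As in the proof of Theorem \ref{split}, $T$ is onto and its kernel is not complemented.

For $x=(w,u)$, with the convention $(L_k)_{j,js}=0$ when $js\notin B_k$, define
\[
G(w,u)_t:=\Big(w_t,\ u_t+\sum_{k,j}\eta\big(4|w_t-\omega_{k,j}|^2\big)\Big[\sum_{s\in B(e,r)}(L_k)_{j,js}u_{ts}-u_t\Big]\Big).
\]
The supports of the cut-off factors are uniformly separated. So this formula comes from a smooth mapping $g$, each derivative of which is bounded on bounded sets. Thus $G$ is autonomous and of class $C^\infty$. On the ball $\U$ with center $(\hat w,0)$ and radius $\frac14$ we have $G(w,u)=(w,Tu)$. The rule holds there by Remark \ref{affine}, and the kernel $\{0\}\times\Ker T$ is not complemented.
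\end{proof}

This example has infinite-dimensional fibers. We do not determine the groups for which Theorem \ref{main} holds with finite-dimensional fibers.

\begin{remark}
The Hilbert structure and the recurrence cannot be omitted from Theorem \ref{main}. If $X$ is not isomorphic to a Hilbert space, it has an uncomplemented closed subspace $K$ \cite{LT}. The constraint $G(x)_t:=x_t+K\in X/K$ then satisfies the rule but not (S).

Next take $G(u,v)_t:=(v_t,u_tv_t)$ on $\Z$, with $\hat x_0=(0,0)$, $\hat x_t=(0,1)$ for $t\ne0$, and $R=\frac12$. The rule holds on $\U$ by Remark \ref{affine}. But $DG(\hat x)$ is not onto, whereas $DG(u,v)$ is onto when $v_0\ne0$. So $(*)$ fails at $\hat x$.
\end{remark}

The setting of \cite{Bl2} is the half-line with time-dependent data, where there are no translations to use. The converse then survives up to finitely many dimensions.

\begin{theorem}\label{defect}
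Let $\Gamma$ be a graph of subexponential growth, for instance $\N_*$. Assume that the fibers are Hilbert spaces and that each $Y_t$ is finite-dimensional. Let $G$ be a constraint of finite range which satisfies the multiplier rule at every point of $\U$, the center $\hat x$ being arbitrary. Then:
\begin{enumerate}
\item[(i)] Condition {\rm(S)} holds at every point of $\U$.
\item[(ii)] For every closed complement $F_2$ of $\im DG(\hat x)$, there is $N\in\N$ such that $\dim(\im DG(x)\cap F_2)\le N$ for all $x$ near $\hat x$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assertion (i) follows from Lemma \ref{closed} and Proposition \ref{pinv}.

Suppose that (ii) fails. Let $T:=DG(\hat x)$, let $Q$ be the projection onto $F_2$ along $\im T$, and let $\mathcal K\subset\U$ be a closed ball of positive radius centered at $\hat x$. We claim that, for all $x\in\mathcal K$, all finite $E\subset\Gamma$ and all $n\ge1$, there is $\tilde x\in\mathcal K$, equal to $x$ on $E$, with $c(DG(\tilde x))>n$.

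Let $Z\subset\ell^\infty(Y)$ consist of the families supported within distance $r$ of $E$, and let $m:=\dim Z$. Since (ii) fails, there is $z\in\mathcal K$ with
\[
\|Q\|\,\|DG(z)-T\|\le\frac1{2n},\qquad\dim(\im DG(z)\cap F_2)>2m.
\]
Let $\tilde x$ be equal to $x$ on $E$ and to $z$ elsewhere. The operator $\Delta:=DG(\tilde x)-DG(z)$ takes its values in $Z$. Choose a subspace of dimension $2m+1$ which $DG(z)$ maps injectively into $F_2$. Its intersection with $\Ker\Delta$ has dimension at least $m+1$, so $\dim(\im DG(\tilde x)\cap F_2)>m$.

By Lemma \ref{kkm} there is a unit vector $y\in\im DG(\tilde x)\cap F_2$ at distance $1$ from $QZ$. Whenever $DG(\tilde x)v=y$ we have
\[
y=Qy=Q(DG(z)-T)v+Q\Delta v,
\]
and hence $1\le\|v\|_\infty/(2n)$. Thus $c(DG(\tilde x))\ge2n$, which proves the claim.

By Lemma \ref{witness} and (L), the inequality $c(DG(\cdot))>n$ persists at all points of $\mathcal K$ which agree with $\tilde x$ on a suitable finite set containing $E$. By induction we obtain points $x^n\in\mathcal K$ and increasing finite sets $E_n$ such that $x^{n+1}=x^n$ on $E_n$, and $c(DG(x))>n$ whenever $x\in\mathcal K$ agrees with $x^n$ on $E_n$. Let $x$ be equal to $x^n$ on $E_n$ for every $n$, and to $\hat x$ elsewhere. Then $x\in\mathcal K$ and $c(DG(x))=+\infty$, which contradicts (i).
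\end{proof}

\begin{example}
An initial condition is enough to prevent $N=0$. On $\N_*$, with $\xi_0:=0$, let
\[
G(\xi,u,v)_t:=(\xi_t-2\xi_{t-1}-u_tv_t,\ v_t)\in\R^2 .
\]
The operator $\xi\mapsto(\xi_t-2\xi_{t-1})_{t\ge1}$ has image $\{y:\sum_t2^{-t}y_t=0\}$; a preimage is given by $\xi_t=-\sum_{s>t}2^{t-s}y_s$. So $\im DG(\xi,u,v)$ is a closed hyperplane when $v=0$, and the whole space when $v\ne0$. The level set of each point $x$ is $x+\Ker DG(x)$, so the rule holds everywhere by Remark \ref{affine}. At $\hat x=0$ the least possible $N$ is $1$.
\end{example}

\section{A finite test at a steady state}
Here $\Gamma=\Z$, the set $A\subset\R^n$ is open and connected, and $g:A\times A\to\R^m$ is real analytic. Let $\hat x$ be the constant sequence equal to $a\in A$. The formula $G(x)_t:=g(x_t,x_{t+1})$ defines an autonomous constraint on a small ball centered at $\hat x$. Let $\nu_N$ be the largest rank of the Jacobian matrix of
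\[
A^{N+1}\ni(x_0,\dots,x_N)\longmapsto(g(x_t,x_{t+1}))_{0\le t<N},
\]
with $\nu_0:=0$, and set $k:=\lfloor\nu_{n+1}/(n+1)\rfloor$.

\begin{theorem}\label{test}
The multiplier rule holds at every point of some neighborhood of $\hat x$ if and only if
\begin{equation}\label{pencil}
\rank\big(D_1g(a,a)+\zeta D_2g(a,a)\big)=k\quad\text{for all }\zeta\in\mathbb C\text{ with }|\zeta|=1 .
\end{equation}
\end{theorem}
\begin{proof}
Let $G_N:A^N\to(\R^m)^N$ be given by the same formula as $G$ on $N$-periodic sequences, and let $\sigma_N$ be the largest rank of $DG_N$. We use the supremum norms. By analyticity, all these largest ranks are attained on dense open sets.

{\it Step 1: $(N-1)k\le\sigma_N\le Nk$.} We work at points where all windows of consecutive equations have their largest rank. The rows of the equations $0,\dots,N-1$ and those of the equations $1,\dots,N$ span two spaces whose intersection has dimension at least $\nu_{N-1}$. So $\nu_{N+1}+\nu_{N-1}\le2\nu_N$. The nonnegative integers $\nu_{N+1}-\nu_N$ therefore decrease to a final value $k_*$, and $\nu_N\ge Nk_*$.

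Two adjacent windows have only one variable $x_t\in\R^n$ in common, so $\nu_{N+N'}\ge\nu_N+\nu_{N'}-n$. Taking $N'$ large gives $\nu_N\le Nk_*+n$. For $N=n+1$ these bounds show that $k_*=k$. In particular $\sigma_N\ge\nu_{N-1}\ge(N-1)k$.

Let $x$ be $N$-periodic with $\rank DG_N(x)=\sigma_N$. Decompose the complex $jN$-periodic sequences according to the relation $v_{t+N}=\zeta v_t$, where $\zeta^j=1$. This writes $DG_{jN}(x)$ as a direct sum of matrices $P(\zeta)$, where $P$ is affine in $\zeta$ and $P(1)=DG_N(x)$. A minor of order $\sigma_N$ which is nonzero at $1$ has at most $\sigma_N$ zeros. Hence
\[
(j-\sigma_N)\sigma_N\le\rank DG_{jN}(x)\le\nu_{jN}\le jNk+n .
\]
Letting $j\to+\infty$ gives $\sigma_N\le Nk$.

{\it Step 2: three linear facts.}

$(\alpha)$ The operator $T:=DG(\hat x)$ has a closed image if and only if the pencil in (\ref{pencil}) has constant rank on the unit circle. This is classical, and we recall the argument. If the rank is constant, the Moore--Penrose inverse of the pencil is smooth on the circle. Its Fourier coefficients are summable and define an operator $S$ with $TST=T$. Conversely, a closed image is also closed on $\ell^2$ by Proposition \ref{pinv}. The nonzero singular values of the pencil are then bounded below almost everywhere, and by continuity the rank cannot drop.

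$(\beta)$ If $x$ is $N$-periodic, then $c(DG_N(x))\le c(DG(x))$. Indeed, from a bounded preimage of a periodic sequence we get a periodic one, of no larger norm, by averaging its translates by multiples of $N$ and taking a pointwise cluster point.

$(\gamma)$ Let $L$, $\tilde L$ act between finite-dimensional normed spaces, with $c(L)\le c$ and $\|\tilde L-L\|\le1/(2c)$. Then $\rank\tilde L\ge\rank L$, and in case of equality $c(\tilde L)\le2c$. Indeed, for every subspace $Z$ with $\dim Z<\rank L$, Lemma \ref{kkm} gives $v$ with $\|v\|\le c$ and $\dist(Lv,Z)=1$, so that $\dist(\tilde Lv,Z)\ge\frac12$. This excludes $Z=\im\tilde L$ and proves the first claim. For the second, take as $Z$ the kernel of a linear form $\varphi$ of norm one on $\im\tilde L$. We get $\|\varphi\circ\tilde L\|\ge1/(2c)$ for every such $\varphi$, that is, $c(\tilde L)\le2c$.

{\it Step 3: necessity.} Assume the rule near $\hat x$. By Lemma \ref{closed} and Proposition \ref{uniform}, $c(DG(x))$ is bounded near $\hat x$. By $(\alpha)$ the pencil has a constant rank $k'$, so $\rank DG_N(\hat x)=Nk'$. By $(\beta)$, and by $(\gamma)$ applied in both directions, $DG_N$ has rank $Nk'$ on a neighborhood of $\hat x$. Hence $\sigma_N=Nk'$ for all $N$, and Step 1 gives $k'=k$.

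{\it Step 4: sufficiency.} Assume (\ref{pencil}). By $(\alpha)$ we can choose a finite $c>c(T)$, and then a ball $\U$ centered at $\hat x$ on which $\|DG(x)-T\|\le1/(2c)$. We have $\rank DG_N(\hat x)=Nk\ge\sigma_N$. So $(\beta)$ and $(\gamma)$ give $c(DG_N(x))\le2c$ for all $N$ and all $N$-periodic $x\in\U$.

Now let $x\in\U$ be arbitrary, and let $v$, $\lambda$ be finitely supported. Restrict $x$, $v$, $\lambda$ to a long interval which contains the set given by (L), and extend them periodically. The three quantities in (\ref{bil}) are unchanged when computed over one period. So (\ref{bil}) holds for $DG(x)$ with the constant $2c$. By Lemma \ref{witness}, $\im DG(x)$ is closed, and Theorem \ref{main} gives the rule on $\U$.
\end{proof}

\section{A variational problem with coupled constraints}
We return to the discounted problem of \cite{Bl2} (Section 6), with constraints which now link two consecutive dates. Let $X$ and $Y$ be Hilbert spaces, $A\subset X$ an open set, $\sigma\in A$ and $\beta\in(0,1)$. Let $u_t:A\times A\to\R$ and $g_t:A\times A\to Y$ be of class $C^1$.
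\[
(\mathcal V)
\left\{
\begin{array}{rl}
{\rm Maximize} & J(x):=\sum_{t\ge0}\beta^tu_t(x_t,x_{t+1})\\
{\rm subject\;to} & x\in\ell^\infty(\N_*,X),\ x_t\in A,\ x_0=\sigma,\\
{\rm and} & G(x)_t:=g_t(x_{t-1},x_t)=0\ \text{ for all }t\in\N_* .
\end{array}
\right.
\]

\begin{theorem}\label{var}
Let $\hat x$ be a local solution of $(\mathcal V)$, and set
\[
\varphi_t:=\beta^{t-1}D_2u_{t-1}(\hat x_{t-1},\hat x_t)+\beta^tD_1u_t(\hat x_t,\hat x_{t+1}).
\]
We make the following assumptions.
\begin{enumerate}
\item[(A1)] $\sup_t\|Du_t(\hat x_t,\hat x_{t+1})\|<+\infty$, and $J$ is defined near $\hat x$ and Fr\'echet differentiable at $\hat x$, with $DJ(\hat x)v=\sum_t\varphi_tv_t$.
\item[(A2)] $G$ is of class $C^1$ from a ball centered at $\hat x$ into $\ell^\infty(\N_*,Y)$.
\item[(A3)] The multiplier rule holds at $\hat x$. This is so, in particular, when $T:=DG(\hat x)$ has a closed image and $\im DG(x)\cap\Ker T^*=\{0\}$ for $x$ near $\hat x$.
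\end{enumerate}
Then there are $\rho\in(0,1)$, depending only on $T$, a constant $C$, and forms $p_t\in Y^*$ such that, for all $t\in\N_*$,
\[
\varphi_t=p_t\circ D_2g_t(\hat x_{t-1},\hat x_t)+p_{t+1}\circ D_1g_{t+1}(\hat x_t,\hat x_{t+1}),
\qquad|p_t|\le Ct\max\{\beta,\rho\}^t .
\]
If $\beta>\rho$, the sequence $(\beta^{-t}p_t)$ is bounded.
\end{theorem}
\begin{proof}
The sufficient condition in (A3) follows from Proposition \ref{pinv}(ii) and Theorem \ref{blot}.

Under (A3), $\im T$ is closed by Lemma \ref{closed}. Let $S$ and $\rho$ be given by Proposition \ref{pinv}. The rule gives $\varphi=\Lambda\circ T$ for some $\Lambda$. Since $TST=T$, it follows that $\varphi=(\varphi\circ S)\circ T$. The form $p:=\varphi\circ S$ is represented by the summable sequence $p_t=\sum_s\varphi_s\circ S_{st}$, and the equation $\varphi=T^\top p$ is the announced equality.

By (A1), there is $C_1$ such that
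\[
|p_t|\le C_1\sum_{s\ge1}\beta^s\rho^{|s-t|}.
\]
The terms with $s>t$ have sum at most $\beta^t/(1-\beta\rho)$. The terms with $s\le t$ have sum at most $t\max\{\beta,\rho\}^t$, and at most $\beta^t/(1-\rho/\beta)$ when $\beta>\rho$.
\end{proof}

Notice that no complement has to be supplied in Theorem \ref{var}, and that $T$ need not be onto. Exponential estimates for finite graph-structured programs are obtained in \cite{SAZ} under a linear independence assumption on the constraints.

\end{document}
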